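# EIGENVALUES AND THE COMPLEXITY OF THE MAX-CUT PROBLEM IN CIRCULANTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A *circulant* is a graph on $\mathbb Z_n$ in which $x$ and $y$ are adjacent when $x-y$ belongs to a given set $S=-S$ of nonzero *generators*. Our graphs are simple and unweighted unless stated otherwise. We write $MC(G)$ for the size of a maximum cut and $\lambda_\infty$ for the largest Laplacian eigenvalue. Mohar and Poljak [MP] proved that

$$MC(G)\le \lambda_\infty n/4 . \tag{1}$$

They tested this bound on the circulants with $S=\{\pm1,\pm r\}$, for which Poljak and Turzík [PT] had found an exact formula. That formula amounts to saying that a maximum cut can be read off from one of the $n$ trigonometric eigenvectors.

To our knowledge, the complexity of the max-cut problem in general circulants has remained open, even for bounded degree. Clique and colouring are NP-hard in circulants [CGV]. The reduction for cliques places a small graph inside a large circulant, but a cut depends on all the vertices. Translation-invariant tiling problems and spin systems are known to be hard when many states per site are allowed ([GI], [KC]). In the max-cut problem there are only two states, there is no external field, and all edges impose the same condition. On the positive side, the related sparsest cut problem has an approximation scheme in abelian Cayley graphs of low degree [DJRVZ]; see also [S].

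In this paper we determine the complexity of the problem, and how much of it can be solved by eigenvalues. The basic result is proved in Section 2: a translation-invariant system of symmetric binary constraints on a cyclic group of suitable order can be simulated exactly by the max-cut of a circulant.

In Section 3 we deduce that the max-cut problem in circulants is NP-complete. When $n$ and $S$ are written in binary, it is NEXP-complete already for degrees below an absolute constant. Hence, unconditionally, no formula of the Poljak–Turzík type covers all bounded degrees.

Section 4 contains the main result. Assuming the Exponential Time Hypothesis, there are $\varepsilon,c>0$ such that the max-cut of a circulant cannot be approximated within $1-\varepsilon$ in time $n^{\log n/(\log\log n)^c}$. In particular, there is then no polynomial time approximation scheme. On the other hand, circuits of size $n^{O(\log n)}$ achieve every fixed ratio $1-\varepsilon$.

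In Section 5 we show that the pentagon is the worst circulant for the bound (1). We also show that, in degree $d$, the best eigenvector leaves at most $O(\log d)$ times the optimal number of edges uncut, and that this order is attained.

## 2. THE BASIC REDUCTION

A *system* $I$ consists of a finite abelian group $A$, a finite alphabet $\Sigma$, and a list of $k\ge1$ *constraints* $(s_j,R_j)$. Here $s_j\in A$ is called a *move*, and $R_j$ is a symmetric relation on $\Sigma$. Moves may be zero or repeated. For a labelling $\sigma:A\to\Sigma$ put

$$v(\sigma):=|\{(x,j)\mid (\sigma(x),\sigma(x+s_j))\notin R_j\}| .$$

Let $v(I):=\min_\sigma v(\sigma)$ and $\bar v(I):=v(I)/(k|A|)$.

We replace the labels first by residues and then by signs, and finally remove the weights.

**Residues.** As in [CGV], we use integers with few additive relations. Identify $\Sigma$ with $\{1,\dots,q\}$ and put $\ell_\alpha:=\sum_{h=0}^5\alpha^h(6q^5+1)^h$. Let $p=p(\Sigma)$ be the least prime exceeding $6\max\ell_\alpha$, so that $p=q^{O(1)}$. For $z\in\mathbb Z^\Sigma$ write $\ell(z):=\sum z_\alpha\ell_\alpha$. Then

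$$\|z\|_1\le 6\quad\text{and}\quad \ell(z)\equiv0\pmod p\quad\text{imply}\quad z=0. \tag{2}$$

Indeed, $\ell(z)=0$ by the choice of $p$. The six sums $\sum_\alpha z_\alpha\alpha^h$ have modulus at most $6q^5$, so they all vanish. Vandermonde's determinant gives $z=0$.

Define the following subsets of $\mathbb Z_{2p}$, where $1\le j\le k$:

$$D:=\{\ell(z)\mid\|z\|_1\le2\},\qquad D_0:=\{\ell_\alpha,-2\ell_\alpha\mid\alpha\in\Sigma\},\qquad D_j:=D\setminus\{\ell_\alpha+\ell_\beta\mid(\alpha,\beta)\notin R_j\}.$$

By (2), $D$ and $D+p$ are disjoint. For $0\le j\le k$, let $V_j$ be the function equal to $1$ on $D_j$, to $-1$ on $D_j+p$, and to $0$ elsewhere. Put $W_0:=2k$ and $W_j:=1$ for $j\ge1$.

We consider the following *links* on $A\times\mathbb Z_3$. The links of type $0$ are the pairs $((x,i),(x,i+1))$. The links of type $j\geq1$ are all pairs $((x,i),(x+s_j,i'))$. For $\theta:A\times\mathbb Z_3\to\mathbb Z_{2p}$, a link $(\xi,\eta)$ of type $j$ has the nonnegative cost

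$$W_j\bigl(1-V_j(\theta(\eta)-\theta(\xi))\bigr).$$

Let $\Phi(\theta)$ be the total cost.

**Lemma 2.1.** *We have $\min\Phi=v(I)$.*

Proof. Given $\sigma$, put $\theta(x,i):=i\ell_{\sigma(x)}$ for $i=-1,0,1$. Links of type $0$ cost nothing. If $\sigma(x)=\alpha$ and $\sigma(x+s_j)=\beta$, the nine corresponding differences $i'\ell_\beta-i\ell_\alpha$ lie in $D$. By (2), only $\ell_\beta+\ell_\alpha$ can fail to lie in $D_j$, and it does so exactly when $(\alpha,\beta)\notin R_j$. Hence $\Phi(\theta)=v(\sigma)$.

Conversely, let $\theta$ be given. Call $x$ *regular* if the three differences $\theta(x,i+1)-\theta(x,i)$ lie in $D_0$. They sum to zero, so by (2) they are $\ell_\alpha,\ell_\alpha,-2\ell_\alpha$ in some order. The three values $\theta(x,i)$ are therefore $c-\ell_\alpha,\ c,\ c+\ell_\alpha$ for some $c$, and we put $\sigma(x):=\alpha$. Label the other points arbitrarily. Each of them pays at least $2k$ on its links of type $0$ and takes part in at most $2k$ violations.

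Let $x$ and $x+s_j$ be regular, with labels $\alpha,\beta$, and suppose that their nine links of type $j$ cost nothing. Their differences have the form $\ell(z+i'e_\beta-ie_\alpha)$, where $\|z\|_1\le2$, $i,i'\in\{-1,0,1\}$, and $e_\alpha,e_\beta$ are unit vectors. All of them lie in $D$, so (2) gives $\|z+i'e_\beta-ie_\alpha\|_1\le2$. For suitable signs this norm is $\|z\|_1+2$. Thus $z=0$ and $\ell_\alpha+\ell_\beta\in D_j$, that is, $(\alpha,\beta)\in R_j$. This proves $v(\sigma)\le\Phi(\theta)$. ∎

**Signs.** A maximum cut of an odd cycle leaves one edge uncut. We store $\theta$ in the position and colour of this edge. Put $B:=A\times\mathbb Z_3\times\mathbb Z_p$.

**Lemma 2.2.** *There are integers $C_1$ and $w_s$, $0\ne s\in B$, with $\sum|w_s|\le30kp^2$, such that*

$$\min_{F:B\to\{\pm1\}}\ \sum_s w_s\sum_{b\in B}F(b)F(b+s)=8v(I)-C_1 .$$

Proof. For $\xi\in A\times\mathbb Z_3$ and $y\in\mathbb Z_{2p}$, let

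$$g_\xi(y):=\tfrac12(-1)^y\bigl(F(\xi,y)+F(\xi,y+1)\bigr),\qquad T_\xi:=\{y\mid g_\xi(y)=1\}.$$

Since $g_\xi(y+p)=-g_\xi(y)$, the number $|T_\xi|$ counts the uncut edges of the $p$-cycle over $\xi$. It is therefore odd. Every one-element set occurs as $T_\xi$ for a suitable $F(\xi,\cdot)$. Define

$$\Psi(F):=\sum_{(\xi,\eta)}W_j\Bigl(1-\sum_{y\in T_\xi,\ y'\in T_\eta}V_j(y'-y)\Bigr)+5kp^2\sum_\xi(|T_\xi|-1),$$

where the first sum runs over all links and $j$ is the type of the link. If $T_\xi=\{\theta(\xi)\}$ for all $\xi$, then $\Psi(F)=\Phi(\theta)$.

For general $F$, choose any $\theta(\xi)\in T_\xi$. The term of a link differs from its cost by at most $W_jp^2$, and only if one of its ends has $|T_\xi|\ge3$. The links at a point have total weight at most $4k+6k$. The last sum pays for these differences, so $\Psi(F)\ge\Phi(\theta)$. Hence $\min\Psi=v(I)$ by Lemma 2.1.

It remains to expand $\Psi$. We have $2|T_\xi|=p+\sum_{y\in\mathbb Z_p}F(\xi,y)F(\xi,y+1)$. Since $V_j(d+p)=-V_j(d)$,

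$$\begin{aligned}8\sum_{y\in T_\xi,\,y'\in T_\eta}V_j(y'-y)&=2\sum_{y,d\in\mathbb Z_{2p}}V_j(d)\,g_\xi(y)\,g_\eta(y+d)\\&=\sum_{d\in\mathbb Z_{2p}}(-1)^dV_j(d)\sum_{y\in\mathbb Z_p}\ \sum_{a,a'\in\{0,1\}}F(\xi,y+a)F(\eta,y+d+a').\end{aligned}$$

The links form $1+3k$ translation classes, whose weights add up to $5k$. Thus $8\Psi$ is a constant plus a form of the required kind, with $\sum|w_s|\le 40kp+20kp^2\le30kp^2$. ∎

**Theorem 2.3.** *Let $I$ be a system with $k$ constraints on $\mathbb Z_N$, where $N$ is coprime to $6p$ and $p=p(\Sigma)$. Let $M$ be the power of two with $120kp^2\le M<240kp^2$. In time polynomial in $k$, $|\Sigma|$ and $\log N$ one can find an integer $C$ and the generators of a circulant $G$, of order $6pMN$ and degree at most $2M$, such that*

$$MC(G)=C-8M\,v(I). \tag{3}$$

*Some maximum cut of $G$ is a bisection.*

Proof. The group $B$ has odd order. By merging terms in Lemma 2.2 we may assume that at most one of $w_s,w_{-s}$ is nonzero. Choose a set $J_s\subset\mathbb Z_{2M}$ of $|w_s|$ residues, all even if $w_s>0$ and all odd if $w_s<0$. The group $B\times\mathbb Z_{2M}$ is cyclic. Let $G$ have the generators $(0,t)$ for all odd $t$, and $\pm(s,t)$ for $t\in J_s$.

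A maximum cut corresponds to a function $Y:V(G)\to\{\pm1\}$ minimizing the sum of $Y(a)Y(a')$ over all edges $aa'$. Put $Z(b,t):=(-1)^tY(b,t)$. The fibre over $b$ induces $K_{M,M}$, and each of its edges contributes $-Z(a)Z(a')$.

Suppose that the minority value of $Z$ occurs $m=m_0+m_1\le M$ times in this fibre, where $m_0$ and $m_1$ refer to its two sides. Then $Z$ differs on the ends of $Mm-2m_0m_1\ge Mm/2$ edges of the fibre. Reversing the minority decreases the contribution of the fibre by at least $Mm$. It increases the contribution of the other edges by at most $4m\sum|w_s|\le Mm$.

Hence some optimal $Y$ has the form $(-1)^tF(b)$, which is a bisection. For such $Y$ the sum equals

$$-|B|M^2+2M\sum_sw_s\sum_bF(b)F(b+s),$$

and (3) follows from Lemma 2.2. All coefficients and constants are obtained by expanding the formulas above once for each translation class. This gives the time bound. ∎

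## 3. THE EXACT VALUE

**Theorem 3.1.** *The decision versions of max-cut and of minimum bisection are NP-complete for circulants, with $n$ written in unary.*

Proof. We reduce from the question whether a graph $H$ has a clique of order $t$, where $2\le t\le|V(H)|$. By adding at most three universal vertices we may assume that $t$ is coprime to $6$. Take $A=\mathbb Z_t$ and $\Sigma=V(H)$, and use all nonzero moves, each with the adjacency relation of $H$. Then $v(I)=0$ exactly when the clique exists. Since $p>t$, Theorem 2.3 applies. The complement of the resulting graph $G$ is a circulant, and its minimum bisection has $n^2/4-MC(G)$ edges. ∎

For bounded degree we use a theorem of Gottesman and Irani [GI, Theorem 2.2]. There is a fixed finite set of tiles, with horizontal and vertical adjacency rules and a designated tile, for which the following problem is NEXP-complete: given $N$ in binary, decide whether the $N\times N$ grid has a valid tiling with the designated tile in all four corners. The use of odd side lengths to create a boundary on a torus is also borrowed from [GI].

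**Theorem 3.2.** *There is a constant $d_0$ such that deciding whether $MC(G)\ge K$ is NEXP-complete for circulants of degree at most $d_0$, when $n$, $S$ and $K$ are written in binary.*

Proof. Membership is clear. For hardness we construct a system with seven constraints on $A=\mathbb Z_{n_1}\times\mathbb Z_{n_2}\times\mathbb Z_5$. Here $n_h=N+a_h$ is odd and $0\le a_h\le91$. A label is a pair $(\kappa,\lambda)$ with $\kappa\in\mathbb Z_5$. The part $\lambda$ consists of a tile, bits $b_1,b_2,r_1,r_2$, and counters $c_1,c_2\in\{0,\dots,92\}$.

The first three constraints provide an orientation. Along the move $(0,0,1)$, the part $\lambda$ is unchanged and $\kappa$ changes by $\pm1$. Along $(1,0,0)$ and $(0,1,0)$, the part $\kappa$ is unchanged. If these constraints hold everywhere, then $\lambda=\lambda(x,y)$, and $\kappa(x,y,i)=\kappa_0\pm i$ with a fixed sign. Composing a labelling with $z\mapsto-z$ does not change $v$, so we may take the sign to be $+$.

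Any relation $R$ between $\lambda(x,y)$ and $\lambda(x+1,y)$ can now be imposed. We use the move $(1,0,1)$ with the symmetric closure of

$$\{((\kappa,\lambda),(\kappa+1,\lambda'))\mid(\lambda,\lambda')\in R\}.$$

The move $(0,1,1)$ similarly imposes a vertical relation. These are the fourth and fifth constraints; their relations are specified below.

The last two constraints ask that $b_1$ change along $(1,0,0)$ and that $b_2$ change along $(0,1,0)$. As the sides are odd, they are always violated at least $5(n_1+n_2)$ times. So $v(\sigma)\le5(n_1+n_2)$ means that the first five constraints hold everywhere, each row has exactly one edge on which $b_1$ is unchanged, and each column has exactly one edge on which $b_2$ is unchanged. Call these edges *seams*.

The horizontal and vertical relations require the following.

* The bit $b_1$ is constant in each column and $b_2$ is constant in each row. Cutting the seams then turns the torus into an $n_1\times n_2$ rectangle.
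* On a horizontal seam edge, $r_1=1$ at the left end and $c_1=0$ at the right end. On any other horizontal edge, $r_1=0$ at the left end and $c_1$ is replaced by $\min(c_1+1,a_1+1)$. The same holds vertically for $r_2,c_2$. Thus the sites with $c_1\ge a_1$ and $c_2\ge a_2$ form an $N\times N$ square, whose corners are recognizable from their labels.
* The tiling rules hold on the edges of this square, seams excluded, and its corners carry the designated tile.

Consequently $v(I)\le5(n_1+n_2)$ if and only if the tiling exists.

The alphabet, and hence $p$, does not depend on $N$. Among the three numbers $n_1\equiv11\pmod{30}$ in $[N,N+90)$, choose one for which $p\nmid n_1(n_1+2)$, and put $n_2=n_1+2$. Then $A$ is cyclic of order coprime to $6p$. Theorem 2.3 gives a circulant of degree at most $d_0=2M$. ∎

Since NP $\ne$ NEXP, this problem is not in NP. In particular, $MC(G)$ is not the maximum of a polynomial time computable function over parameters having $(\log n)^{O(1)}$ bits in total. The formula of [PT] is of this form.

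## 4. APPROXIMATION

The loss in Theorem 2.3 grows with the alphabet. For a constant gap we therefore need a system over a fixed alphabet. A constraint of such a system sees two labels and does not know where in the group they lie.

We let the labels encode long strings by Hadamard codes, so that the difference of two labels reveals a few parities of these strings. We then force the strings to contain their own position. The idea of making a proof report its own question is akin to introspection in quantum proof systems [NW]. The reduction to blocks of square-root size follows the idea of [AIM].

We start from Dinur's PCP theorem of quasi-linear size ([D, Theorem 8.1], followed by degree reduction and subdivision of edges). It provides constants $c_1,\Delta,\alpha>0$ and the following polynomial reduction. A 3-CNF formula with $m$ clauses is mapped to a bipartite graph $H$, with a relation on $\{0,1\}^{c_1}$ for each edge. The graph has $m'\le m(\log m)^{O(1)}$ edges and all degrees between $1$ and $\Delta$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise every labelling violates at least $\alpha m'$ edges.

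The first lemma is the greedy bound for harmonious colourings (cf. [LM]).

**Lemma 4.1.** *For some $q=2^t=O(\sqrt{m'})$, the two sides of $H$ can be partitioned in polynomial time into classes $P_i$ and $Q_j$, $i,j\in\mathbb F_q$, each of at most $q$ vertices, with at most one edge between any $P_i$ and $Q_j$.*

Proof. Put $g=\lceil\sqrt{m'}\rceil$ and place the vertices one by one. For the next vertex $v$, exclude the classes that already have $g$ vertices, the classes containing a vertex at distance two from $v$, and the classes already joined to the class of a neighbour of $v$. At most $g+\Delta^2+\Delta^2g$ classes are excluded, so any larger $q$ suffices. ∎

**Lemma 4.2.** *There is a constant $\delta>0$ with the following property. From a 3-CNF formula with $m$ clauses one can construct a system $I$ on $\mathbb F_2^r$, with alphabet $\mathbb F_2^8$ and $17\cdot2^r$ constraints, where $r\le\sqrt m(\log m)^{O(1)}$. If the formula is satisfiable then $\bar v(I)=0$; otherwise $\bar v(I)\ge\delta$. The construction takes time $2^{O(r)}m^{O(1)}$.*

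Proof. *The equations.* Let $i,j\in\mathbb F_q$, and let $a,b$ be lists of $q$ labels each, regarded as labellings of $P_i$ and $Q_j$. We express by equations over $\mathbb F_2$ the condition

$$\text{the edge between }P_i\text{ and }Q_j\text{, if there is one, is satisfied by }a\text{ and }b. \tag{4}$$

Form a $q\times q$ table. Its entry $(i,j)$ gives the positions of the ends of this edge in the two lists, and the truth table of its relation. If there is no edge, use a relation that is always true.

The indicator vector of $i$ is built in $t$ steps of the form $e\mapsto((1+\beta)e,\beta e)$, where $\beta$ is a bit of $i$. Row $i$ of the table is a linear function of this vector. An entry of a list is selected by steps of the form $(e,e')\mapsto e+\beta(e+e')$, where $\beta$ is a bit of its address. In this way select entry $j$ of the row, then the two labels, and then the bit of the truth table addressed by these labels. Require this bit to be $1$.

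Let $u$ be the vector consisting of $i,j,a,b$ and all intermediate values. It has $O(qt)$ bits. Let $\bar u$ be the subvector of the $O(t)$ address bits. All our equations are affine in $V=(u,X)$, provided that

$$X=\bar u\otimes u. \tag{5}$$

Call $V$ *valid* if it satisfies (5) and these affine equations. A quadruple $(i,j,a,b)$ extends to a valid $V$ exactly when (4) holds. The vector $V$ has $O(qt^2)$ bits.

*The system.* Let $\omega$ generate $\mathbb F_q^*$. For $w=(x,y)\in\mathbb F_q^2$, define $\mathbb F_2$-linear maps as follows.

| $h$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\lambda_hw$ | $x$ | $y$ | $x+y$ | $x+\omega y$ | $w$ | $w$ | $w$ |
| $\pi_hV$ | $(i,a)$ | $(j,b)$ | $i+j$ | $i+\omega j$ | $\bar u$ | $V$ | $V$ |

The group $A=\mathbb F_2^r$ consists of the points $\zeta=(w,z_1,\dots,z_7)$, where the *register* $z_h$ has the same length as $\pi_hV$. Thus $r=O(qt^2)$. A label is $(\sigma_0,\dots,\sigma_7)$. For a move $s$ write $d_h:=\sigma_h(\zeta)+\sigma_h(\zeta+s)$.

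We use the following 17 tests. Random choices are uniform, and unmentioned coordinates of a move are zero.

1. For each $h\in\{1,\dots,7\}$: choose $s$ in the subgroup $A_h:=\{\zeta\mid\lambda_hw=0,\ z_h=0\}$, and require $d_h=0$.
2. For each $h\in\{1,\dots,6\}$: put a random $e$ in register $h$ and $\pi_h^Te$ in register 7, and require $d_h=d_7$.
3. Choose an equation $\langle e,V\rangle=\beta$ from the span of the affine equations. Put $e$ in register 7 and require $d_7=\beta$.
4. Choose $e,e'$ of the same lengths as $\bar u,u$. Put $e$, $(e',0)$ and $(0,e\otimes e')$ in registers 5, 6 and 7, and require $d_5d_6=d_7$.
5. Put in register 7 the unit vector corresponding to the first bit of $i$. Require $d_7=\sigma_0(\zeta)=\sigma_0(\zeta+s)$.
6. Add to $x$ a fixed element $x_*$ whose first bit is $1$, and require $d_0=1$.

All the relations are symmetric. Repeat the outcomes of each test equally often, so that it supplies $2^r$ constraints.

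*A satisfiable formula.* Let $V(w)$ be the valid vector with $i=x$ and $j=y$ in which $a,b$ come from a fixed satisfying labelling of $H$. Then $\pi_hV(w)$ depends only on $\lambda_hw$. Put $\sigma_h(\zeta):=\langle z_h,\pi_hV(w)\rangle$ for $h\ge1$, and let $\sigma_0(\zeta)$ be the first bit of $x$. All tests pass.

*The converse.* Suppose that a labelling violates less than a fraction $\delta$ of all pairs (point, constraint). We say that an event is *usual* if it has probability $1-O(\delta)$, with an absolute implied constant. Each test is usually passed.

For $h\ge1$, replace $\sigma_h$ on each coset of $A_h$ by its majority value. By test 1 this changes a fraction $O(\delta)$ of the labels. Both points of any test are uniformly distributed, so all tests are still usually passed. Now $\sigma_h$ depends only on $\lambda_hw$ and $z_h$.

Fix $w$. The squared Fourier coefficients of $z_h\mapsto(-1)^{\sigma_h}$ form a probability distribution. Let $v_1,\dots,v_7$ be independent samples from these distributions. Let $V_h(\lambda_hw)$ be a most probable value of $v_h$, and let $1-\delta_h(w)$ be its probability. If a move fixes $w$ and has $e$ in register $h$, then

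$$\mathbb E_{z_h}(-1)^{d_h}=\mathbb E\,(-1)^{\langle e,v_h\rangle},\qquad\text{whence}\qquad \Pr_{z_h}\,[d_h\ne\langle e,V_h\rangle]\le\delta_h(w). \tag{6}$$

The registers are independent. Averaging over $e$ shows that test 2 fails at $w$ with probability $\frac12\Pr[v_h\ne\pi_hv_7]$. By independence, $\Pr[v_h\ne\pi_hv_7]\ge\delta_h(w)$. For $h=6$ this probability is also at least $\delta_7(w)$. Thus $\mathbb E_w\delta_h(w)=O(\delta)$ for every $h$. Writing $V(w):=V_7(w)$, we usually have

$$V_h(\lambda_hw)=\pi_hV(w)\quad\text{for all }h. \tag{7}$$

If $V(w)$ violates an affine equation, then by (6) test 3 fails at $w$ with probability at least $\frac12-\delta_7(w)$. Test 4 is the tensor test of [ALMSS]. A nonzero bilinear form over $\mathbb F_2$ equals $1$ with probability at least $\frac14$. So if (7) holds and (5) does not, test 4 fails at $w$ with probability at least $\frac14-\delta_5(w)-\delta_6(w)-\delta_7(w)$. Therefore $V(w)$ is usually valid.

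It remains to show that almost all pairs $(i,j)$ occur in $V(w)$. Write $V_1(x)=(i(x),a(x))$ and $V_2(y)=(j(y),b(y))$. By (7), we usually have

$$i(x)+j(y)=V_3(x+y),\qquad i(x)+\omega j(y)=V_4(x+\omega y). \tag{8}$$

By averaging, there is $(x_0,y_0)$ such that, for a random $(x,y)$, the first identity usually holds at all four points of $\{x_0,x_0+x\}\times\{y_0,y_0+y\}$. Then $f(z):=V_3(x_0+y_0+z)+V_3(x_0+y_0)$ usually satisfies

$$f(x)=i(x_0+x)+i(x_0),\qquad f(y)=j(y_0+y)+j(y_0),\qquad f(x+y)=f(x)+f(y).$$

By [BLR], a map between finite groups that is usually additive usually agrees with a homomorphism. So there are an additive map $L$ and constants $i_0,j_0$ such that usually $i(x)=L(x)+i_0$ and $j(y)=L(y)+j_0$.

Apply the same argument to the second identity in (8), with $y'=\omega y$ as the variable. It shows that $i(x)$ and $\omega j(y'/\omega)$ usually agree with affine maps having a common linear part. Distinct affine maps agree on at most half of the points. For small $\delta$ this gives $L(\omega y)=\omega L(y)$ for all $y$. Hence $L(x)=\gamma x$ for some $\gamma\in\mathbb F_q$. By tests 5 and 6, together with (6) and (7), we usually have $i(x+x_*)\ne i(x)$. Thus $\gamma\ne0$.

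Label $P_{\gamma x+i_0}$ by $a(x)$ and $Q_{\gamma y+j_0}$ by $b(y)$. Since $V(w)$ is usually valid and satisfies (7), condition (4) fails for only $O(\delta)q^2=O(\delta)m'$ pairs $(i,j)$. For a small constant $\delta$ this is less than $\alpha m'$, so the formula is satisfiable. ∎

**Lemma 4.3.** *Let $I$ be a system with $k$ constraints on $\mathbb F_2^r$, and let $K\ge3$. One can construct a system $I'$ with $2^rk$ constraints on $\mathbb Z_{K^r}$, over the same alphabet, such that*

$$\bar v(I)\le\bar v(I')\le\bar v(I)+2r/K .$$

Proof. Put $\iota(z):=\sum z_iK^{i-1}$ for $z\in\{0,1\}^r$. Replace $(s_j,R_j)$ by the constraints $(\iota(z\oplus s_j)-\iota(z),R_j)$ for all $z$, where $\oplus$ is addition modulo 2.

For a labelling $\sigma'$ of $\mathbb Z_{K^r}$, the fraction of violations is the average over $x$ of the corresponding fraction for $z\mapsto\sigma'(x+\iota(z))$. This gives the first inequality.

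Conversely, given $\sigma$, label $x$ by applying $\sigma$ to the parities of its digits in base $K$. These digits all lie in $[1,K-2]$, except with probability at most $2r/K$. When they do, a move derived from $s_j$ causes no carry and adds $s_j$ to the parities. Translating $\sigma$ by a random element of $\mathbb F_2^r$ gives the second inequality on average. ∎

We use the Exponential Time Hypothesis in the form given by the sparsification lemma [IPZ]: satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$.

**Theorem 4.4.** *Assume the Exponential Time Hypothesis. There are constants $\varepsilon,c>0$ such that no algorithm running in time $n^{\log n/(\log\log n)^c}$ computes, for every circulant $G$ of order $n$, a number between $(1-\varepsilon)MC(G)$ and $MC(G)$.*

Proof. Apply Lemma 4.2 to a given formula. The alphabet is fixed, and so is $p$. Apply Lemma 4.3 with $K=O(r)$ chosen so that $K\equiv1\pmod{6p}$ and $K\ge4r/\delta$. We obtain a system $I'$ with $k'$ constraints on $\mathbb Z_N$. It has $\bar v(I')\le\delta/2$ if the formula is satisfiable, and $\bar v(I')\ge\delta$ otherwise.

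Theorem 2.3 gives a circulant with $MC(G)=C-T\bar v(I')$, where $T=8Mk'N$. Since $|E(G)|\le6pM^2N$, we have $T\ge|E(G)|/(180p^3)$. Put $\tau:=C-T\delta/2$. In the satisfiable case $MC(G)\ge\tau$. Otherwise

$$\tau\ge MC(G)+\frac{T\delta}2\ge\Bigl(1+\frac{\delta}{360p^3}\Bigr)MC(G).$$

An approximation within $1-\varepsilon$, for a small constant $\varepsilon$, distinguishes the two cases.

Finally, $\log n=O(r\log r)\le\sqrt m(\log m)^{c_0}$ for a constant $c_0$ and large $m$. For $c>2c_0$, the reduction and the supposed algorithm together take time $2^{o(m)}$. ∎

The same proof gives the same lower bound on circuit size, provided that satisfiability has no circuits of size $2^{o(m)}$. For circuits the bound is nearly tight. We use the sampling argument of [AR].

**Theorem 4.5.** *For every $\varepsilon\in(0,1)$ there are circuits of size $n^{O(\varepsilon^{-2}\log n)}$ which find, in every circulant $G$ of order $n$, a cut of size at least $(1-\varepsilon)MC(G)$.*

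Proof. Let $\chi$ run over the *characters*, that is, the homomorphisms $\mathbb Z_n\to\mathbb R/\mathbb Z$. A function $F:\mathbb Z_n\to\{\pm1\}$ cuts the fraction

$$\sum_\chi|\hat F(\chi)|^2\ \mathbb E_{s\in S}\sin^2\pi\chi(s)$$

of the edges, where $\sum|\hat F(\chi)|^2=1$. Sample $k=O(\varepsilon^{-2}\log n)$ generators. By Hoeffding's inequality, with probability at least $\frac12$ the sample reproduces all $n$ averages within $\varepsilon/4$. An optimal cut for the sample is then good enough for $G$, since $MC(G)\ge|E|/2$.

The circuit stores an optimal cut for each of the $n^k$ possible samples. It takes $n+1$ independent samples and returns the best of the corresponding cuts. The failure probability is less than $2^{-n}$, so one fixed choice of the randomness serves all sets $S$. ∎

Thus the approximation problem is not NP-hard for any fixed $\varepsilon$, unless NP has circuits of quasi-polynomial size.

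## 5. EIGENVALUES AND EIGENVECTORS

Let $\|x\|$ denote the distance from $x$ to the nearest integer. A character $\chi$ gives the Laplacian eigenvalue $2\sum_{s\in S}\sin^2\pi\chi(s)$. It also gives a cut, namely the preimage of a half-open semicircle. All semicircles give the same cut up to translation and complementation. Taking a random one shows that this cut has $n\sum_{s\in S}\|\chi(s)\|$ edges.

Let $EC(G)$ be the size of the largest of these *eigenvector cuts*. The formula of [PT] says that $MC(G)=EC(G)$ for $S=\{\pm1,\pm r\}$ with $1<r<n/2$.

**The eigenvalue bound.** Delorme and Poljak [DP] refined (1) to a bound which agrees with it on vertex-transitive graphs. They conjectured that the pentagon is the worst case of their bound. For general graphs this is false, and the worst ratio is $0.878\ldots$ ([GW], [FS]). For circulants it is true.

**Theorem 5.1.** *Every circulant, also with nonnegative weights on its generators, satisfies*

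$$MC(G)\ge EC(G)\ge\rho\,\lambda_\infty\frac n4,\qquad\rho:=\frac{32}{25+5\sqrt5}=0.8844\ldots$$

*Equality holds for $C_5$.*

Proof. Let $\chi$ belong to $\lambda_\infty$. We take the cut of $\chi$ with probability $1-\eta$ and the cut of $4\chi$ with probability $\eta$. Setting $x=2\|\chi(s)\|$, it suffices to prove that

$$T(x):=(1-\eta)x+2\eta\|2x\|\ \ge\ g(x):=\rho\sin^2(\pi x/2)\qquad\text{for }0\le x\le1.$$

Define $\eta=0.03667\ldots$ by $1-5\eta=g'(4/5)$. Note that $g(4/5)=4/5$ and that $g$ is concave on $[\frac12,1]$.

On $[\frac34,1]$, the function $T(x)=(1-5\eta)x+4\eta$ is the tangent to $g$ at $4/5$.

On $[\frac12,\frac34]$ we have $T(x)=(1+3\eta)x-2\eta\ge1.110x-0.0734$. The tangent at the point where $\cos\pi x=-3/5$ gives $g(x)\le1.112x-0.0758$, which is smaller on this interval.

On $[0,\frac12]$ we have $g(x)\le\rho x\le(1-\eta)x\le T(x)$. Finally, $MC(C_5)=4$ and $\lambda_\infty(C_5)=(5+\sqrt5)/2$. ∎

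**Uncut edges.** The examples $C_{r^2+1,r}$ of [MP] show that (1) can underestimate the number of uncut edges by an unbounded factor, already in degree four. Eigenvector cuts behave much better. For comparison, the discrete Buser inequality [KKRT] gives a factor $O(\sqrt d)$ for the analogous sparsest cut question.

**Theorem 5.2.** *Every circulant of degree $d\ge1$ satisfies*

$$|E|-EC(G)\le(16+8\ln d)\,(|E|-MC(G)).$$

Proof. Let $F$ be a maximum cut, and choose $\chi$ with probability $|\hat F(\chi)|^2$. Put

$$u_s:=\Pr_x[F(x)=F(x+s)],\qquad u:=\sum_{s\in S}u_s,\qquad\tau_s:=\|\chi(s)-\tfrac12\|.$$

Then $F$ leaves $nu/2$ edges uncut, and $\chi$ leaves $n\sum\tau_s$. For every integer $j\ge0$,

$$\mathbb E\sin^2(\pi j\tau_s)=\Pr_x[F(x+js)\ne(-1)^jF(x)]\le ju_s .$$

If $J\tau_s\ge1$, the average of $\sin^2(\pi j\tau_s)$ over $0\le j<J$ is at least $\frac12-\frac1{4J\tau_s}\ge\frac14$. Taking $J=\lceil1/t\rceil$ gives $\Pr[\tau_s\ge t]\le2u_s/t$ for all $t>0$.

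This settles the case $u=0$. Otherwise, with probability at least $\frac12$ all $\tau_s$ are smaller than $4u$, while

$$\mathbb E\sum_s\min(\tau_s,4u)\le4u+\int_{4u/d}^{4u}\frac{2u}t\,dt=4u+2u\ln d .$$

So some $\chi$ has $\sum\tau_s\le8u+4u\ln d$. ∎

**Theorem 5.3.** *For every $L\ge1$ there is a non-bipartite circulant of degree $512\cdot4^L+1$ such that*

$$|E|-EC(G)\ge\frac L{27500}\,(|E|-MC(G)).$$

*Thus the factor in Theorem 5.2 has the best possible order.*

Proof. *A group with carries.* Take $m=128\cdot2^L$ complete binary trees of depth $L$. They have $k=m2^L$ leaves in total. Let $\Gamma$ be the abelian group with a generator $e_v$ for each node and the relations

$$4e_v=e_{\mathrm{parent}(v)},\qquad 4e_v=0\ \text{ if }v\text{ is a root}.$$

It is generated by the leaves. Each element has a unique expression $\sum c_ve_v$ with digits $c_v\in\{0,1,2,3\}$. Let $U$ be the set of elements whose root digits are all zero. Adding a leaf generator takes a fraction $4^{-L}$ of $U$ out of $U$.

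For a tree $T$ and $1\le j\le L$, put $h_{T,j}:=\sum\pm2e_v$. The sum runs over the nodes of $T$ of depth $j$, with sign $+$ for left children and $-$ for right children. Then $2h_{T,j}=0$.

We claim the following. Add $h_{T,j}$, together with any of the elements $h_{T,j'}$ with $j'>j$, to a random element of $U$. Then the root digit of $T$ changes with probability at least $2^{-j-2}$.

Let $\Delta_v$ be the amount added at $v$, including the carries from its children. The outgoing carry is $\lfloor(c_v+\Delta_v)/4\rfloor$. By induction from the leaves, $|\Delta_v|\le4$. Given $\Delta_v$, the carry of a non-root node equals $\operatorname{sgn}\Delta_v$ with probability $|\Delta_v|/4$ and is zero otherwise. By the same induction, the carries of two siblings have a sum of mean zero.

At depth $j$, a left child therefore has $0\le\Delta_v\le4$ and $\mathbb E\Delta_v=2$. Its carry is uniform on $\{0,1\}$. Likewise the carry of a right child is uniform on $\{0,-1\}$. At depths $i<j$ the variable $\Delta_v$ is thus symmetric, and $a_i:=\mathbb E|\Delta_v|$ satisfies

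$$a_{j-1}=\tfrac12,\qquad a_{i-1}=\tfrac12a_i(1-a_i/8).$$

Since $\sum a_i\le1$, we get $a_0\ge\frac78\,2^{-j}$. At the root $|\Delta_v|\le2$, and the claim follows.

*A subgroup and a sign.* Put $r_j:=m2^{-j}$. By the Gilbert–Varshamov bound there is a binary linear code $C_j$ of length $r_j$, dimension $r_j/64$ and distance at least $r_j/4$. There are at most $2^{0.012r_j}<|C_j|$ words of weight at most $r_j/1000$. So some linear form $\psi_j$ on $C_j$ is not the inner product with any such word.

For each $j$, split the trees into $r_j$ blocks of $2^j$ trees. To a tuple of codewords $\gamma=(\gamma_1,\dots,\gamma_L)$ associate the sum $h(\gamma)$ of those $h_{T,j}$ for which $\gamma_j$ equals $1$ on the block of $T$. Let $j$ be the least index with $\gamma_j\ne0$. The claim applies independently to at least $m/4$ trees, so

$$|U\cap(U+h(\gamma))|\le e^{-r_j/16}|U|.$$

At most $2^{r_j/32}$ tuples have least index $j$. Therefore

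$$\sum_{\gamma\ne0}|U\cap(U+h(\gamma))|\le|U|\sum_je^{-r_j/32}\le|U|/2. \tag{9}$$

In particular, the homomorphism $h$ is injective. Let $H$ be its image, and define $\psi:H\to\mathbb F_2$ by $\psi(h(\gamma)):=\sum\psi_j(\gamma_j)$.

*A good two-colouring.* Put $g(x):=(-1)^{\psi(h)}$ if $x$ lies in exactly one translate $U+h$ with $h\in H$, and $g(x):=0$ otherwise. By (9), the support of $g$ has at least $|H||U|/2$ points. For a leaf $v$, at most $2\cdot4^{-L}|H||U|$ points satisfy $g(x)\ne g(x+e_v)$.

We fill $\Gamma$ with random translates, as in [KORW]. Choose $z_1,z_2,\ldots\in\Gamma$ independently and uniformly, and let $f(x)$ be the first nonzero term of $g(x+z_1),g(x+z_2),\ldots$. Considering the first term that is nonzero for $x$ or for $x+e_v$, we see that $\Pr[f(x)\ne f(x+e_v)]\le4\cdot4^{-L}$. Hence some $f:\Gamma\to\{\pm1\}$ satisfies

$$f(x+h)=(-1)^{\psi(h)}f(x)\ \ (h\in H),\qquad\sum_{v\text{ leaf}}\Pr_x[f(x)\ne f(x+e_v)]\le4k4^{-L}. \tag{10}$$

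*Characters are worse.* Let $\chi$ be a character of $\Gamma$ equal to $\psi/2$ on $H$, and fix $j$. The block sums of the bits $2\chi(h_{T,j})$ form a word representing $\psi_j$. So $\chi(h_{T,j})\ne0$ for at least $r_j/1000$ trees.

Each such tree has two siblings at depth $j$ on which $\chi$ differs. The difference is a multiple of $\frac14$, so one of them has $\|\chi(e_v)\|\ge\frac18$. All $2^{L-j}$ leaves below it have $\|\chi\|\ge4^{j-L}/8$. In total, at least $k4^{-j}/1000$ leaves satisfy this inequality. Summing over the thresholds,

$$\sum_{v\text{ leaf}}\|\chi(e_v)\|\ge\sum_{j=1}^L\frac34\cdot\frac{4^{j-L}}8\cdot\frac{k4^{-j}}{1000}\ge\beta:=\frac{Lk4^{-L}}{11000}. \tag{11}$$

*The circulant.* Map $\mathbb Z^k$ onto $\Gamma$ by sending the unit vectors $e_1,\dots,e_k$ to the leaf generators. Lift $f$ and $\psi$ along this map. Let $b_1,\dots,b_k$ be a basis of the preimage of $H$. Choose an integer $R\ge\max(2,4\beta)$ exceeding the $\ell_1$-norms of all vectors of the dual basis.

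For a large odd $K$, put $\iota(x):=\sum x_iK^{i-1}$. Let $G$ be the circulant on $\mathbb Z_{K^k}\times\mathbb Z_2$ with the $4k+1$ generators

$$(0,1),\qquad\pm(\iota(e_i),1),\qquad\pm(\iota(Rb_i),1+\psi(b_i)).$$

Consider the cut $F(\iota(x),t):=(-1)^tf(\lfloor x/R\rfloor)$, where $x\in\{0,\dots,K-1\}^k$. Apart from boundary effects, which vanish as $K\to\infty$, only edges of the second kind are uncut. By (10), for large $K$,

$$|E|-MC(G)\le5k4^{-L}n/R .$$

A character with $\chi(0,1)=0$ leaves at least $n/2\ge2\beta n/R$ edges uncut. If $\chi(0,1)=\frac12$, write $\chi(\iota(e_i),0)=\xi_i/R$ with $|\xi_i|\le R/2$. The number of uncut edges is then

$$\frac{2n}R\Bigl(\|\xi\|_1+R\sum_i\bigl\|\langle\xi,b_i\rangle-\psi(b_i)/2\bigr\|\Bigr).$$

Using the dual basis, correct $\xi$ to a vector $\xi'$ with $\langle\xi',b_i\rangle\equiv\psi(b_i)/2\pmod1$ for all $i$. By the choice of $R$, this can be done with $\|\xi'\|_1$ at most the expression in brackets. The vector $\xi'$ defines a character of $\Gamma$ equal to $\psi/2$ on $H$, so $\|\xi'\|_1\ge\beta$ by (11).

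Thus $|E|-EC(G)\ge2\beta n/R$, which gives the stated ratio. By Theorem 5.2, $G$ is not bipartite. ∎

Theorem 5.3 concerns eigenvector cuts only. We do not know whether some other polynomial algorithm approximates the number of uncut edges of a circulant within a constant factor. The least possible $d_0$ in Theorem 3.2, and the existence of a uniform algorithm matching Theorem 4.5, also remain open.
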